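# Symmetry Is Rarely the Obstacle: Complete Link Representations on Sparse Random Cayley Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that link representation needs more expressive Graph Neural Networks (GNNs) as graphs become more symmetric. We ask how much expressiveness a typical graph of maximal symmetry needs, including in the sparse regime where link prediction usually operates. We prove that for **every** group of order $n$ and **every** expected degree between $\log^{20} n$ and $n/2$, three passes of labeled message passing, each of depth $O(\log n)$, distinguish all non-automorphic links of a random Cayley graph with high probability. Hence the two-dimensional Weisfeiler–Leman algorithm computes the link orbits in $O(\log\log n)$ rounds, which is optimal at polylogarithmic degree, and these graphs can be canonically labeled in polynomial time. The closest earlier result concerns cyclic groups at density $1/2$. For degrees above $n^{1/2+\varepsilon}$ we show more: one layer of SEAL suffices under any free group action, even when the graph is only a symmetry-preserving perturbation of a worst-case input.

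## 1 Introduction

A GNN that embeds the endpoints of a link separately cannot distinguish links whose endpoints are automorphic [2, 4]. Models such as NCN [5] and SEAL [3, 4] add pairwise information to overcome this. Lachi et al. [1] organize these models into a hierarchy and introduce a benchmark of random symmetric graphs. They also observe on real data that the top of the hierarchy gains an advantage as a symmetry measure $r_G$ grows. Shao et al. [7] continue the study of link-level symmetry.

This leaves open whether the required expressiveness keeps growing with the symmetry. The extreme case $r_G=1$ consists of the vertex-transitive graphs, almost all of which are Cayley graphs [14]. In the worst case, no fixed level of the Weisfeiler–Leman (WL) hierarchy identifies vertex-transitive graphs [12].

The standard average-case results do not apply, because they work by giving every node its own color. They cover binomial random graphs [8], randomly perturbed graphs [9] and random regular graphs [10]. For symmetric graphs, Verbitsky and Zhukovskii [11] show that refinement succeeds on uniformly random Cayley graphs of cyclic groups, using their explicit spectrum. For general groups, Xia and Zheng [13] determine the automorphism group of a uniformly random Cayley graph, but give no procedure that separates its links. Both results concern density $1/2$. At degree $\Delta$, the general isomorphism test of [15] takes time $n^{\mathrm{polylog}\,\Delta}$.

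The sparse case has a further difficulty. A Cayley graph of polylogarithmic degree is specified by polylogarithmically many random bits, yet it has $\Theta(n)$ kinds of links. Its small balls may also look the same around every edge.

We address the question in three steps. **First**, we show that a *fixed message-passing model* separates all links of almost every Cayley graph, for every group and from polylogarithmic to linear degree (Theorem 3.2). **Second**, we deduce *polynomial-time canonical labeling* and an optimal round bound for 2-WL (Corollary 3.3). **Third**, we examine the *existing hierarchy*: on denser symmetric graphs one-layer SEAL is already complete, while NCN fails on almost all links of a random Cayley graph (Section 4).

## 2 Preliminaries

Graphs are finite, simple and undirected, with constant node features. Logarithms are natural unless a base is shown. "With high probability" (whp) means with probability tending to $1$ as $n\to\infty$, uniformly over the groups and edge probabilities allowed.

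**Definition 2.1** (*complete link representation*). A **link** is an unordered pair of distinct nodes, adjacent or not. A link representation is **complete** on $G$ if two links receive the same value exactly when an automorphism of $G$ maps one to the other.

**Definition 2.2** (*symmetry measure* [1]). If $G$ has $n$ nodes and $o$ node orbits, then $r_G=1-(o-1)/(n-1)$.

**Definition 2.3** (*random invariant graph*). Let a group $\Gamma$ act freely on an $n$-set $V$, meaning that only the identity fixes a node. The **type** $[uv]$ of a link is its $\Gamma$-orbit. Let $\Omega$ be the set of types, and let $A_a$ be the adjacency matrix of the links of type $a$. Given independent bits $(x_a)_{a\in\Omega}$, the **random invariant graph** has adjacency matrix $A=\sum_a x_aA_a$.

Each node lies in at most two links of a given type, so $\|A_a\|\le 2$. Every invariant graph has $r_G\ge 1-1/|\Gamma|$.

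**Definition 2.4** (*random Cayley graph*). Let $\Gamma$ have order $n$ and act on itself by left multiplication. The graph $\mathrm{Cay}(\Gamma,p)$ is the random invariant graph with $\Pr[x_a=1]=p$ for all $a$. We identify the type $[uv]$ with the set $\{u^{-1}v,v^{-1}u\}$. We put $\Delta=pn$ and call the members of $S=\{a:x_a=1\}$ **generators**.

**Definition 2.5** (*2-WL*). The algorithm first colors ordered pairs by equality and adjacency. Each round appends to the color $c(u,v)$ the multiset of all $(c(u,w),c(w,v))$ with $w\in V$. This is the folklore version of the test.

## 3 The Expressive Power of Stacked Link Models on Cayley Graphs

### 3.1 Labeled passes

We use a link model whose output serves as the edge features of its next application.

**Definition 3.1** (*labeled pass*). Put $L=\lceil 500\log n\rceil$. Given a coloring $c$ of the edges, let $W_c(u,v)$ be the multiset of color sequences of all walks of length at most $L$ from $u$ to $v$. A **pass** assigns to each link the new color
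$$c'(\{u,v\})=\{W_c(u,v),\,W_c(v,u)\}.$$
Starting from the constant edge coloring $c_0$, successive passes give $c_1,c_2,c_3$.

A pass is ordinary message passing with injective aggregation and one labeled node. The node $u$ starts with the empty sequence. In each of $L$ layers, every node collects the sequences held by its neighbors and appends the color of the connecting edge. This is the scheme of NBFNet [6], and iterating it is a form of walk refinement [16].

The model sees only the graph and is not told the group. Each $c_i$ is invariant under automorphisms, so it is a function of the type. Each pass refines the previous one, since walks of length one record the old edge colors.

### 3.2 Three passes suffice

**Theorem 3.2.** *Let $\Gamma$ be any group of order $n$, and let $\log^{20}n\le pn\le n/2$. Then whp $c_3$ assigns different colors to all link types of $\mathrm{Cay}(\Gamma,p)$. In particular, $c_3$ is complete.*

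The proof is in Appendix A. Some polylogarithmic lower bound on the degree is necessary. With fewer than $\log_2 n$ generators, a Cayley graph of $\mathbb Z_2^{\log_2 n}$ is disconnected, and all links between components get one color.

Intuitively, each pass has its own role in the sparse case.

1. *Walk counts split the generators into small classes.* If two counts agreed often, they would still agree when several random generators are switched on and off freely. Some product of those generators reaches one of the two links and misses the other, which rules this out.
2. *Small classes become singletons.* Two generators that remain tied lie in a common product of small color classes. Many ties would make the random generating set compressible.
3. *Singletons determine all other links.* This follows from a spectral gap that is the same for all finite groups.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the following hold whp for $G=\mathrm{Cay}(\Gamma,p)$:*

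1. *2-WL separates all non-automorphic links within $3\log_2\log n+O(1)$ rounds. If $pn=(\log n)^{O(1)}$, it needs at least $(1-o(1))\log_2\log n$ rounds.*
2. *A polynomial-time algorithm, independent of $\Gamma$ and $p$, canonically labels $G$. Thus $G$ can be tested for isomorphism against any graph in polynomial time.*
3. *$\mathrm{Aut}(G)=\Gamma$, unless $\Gamma$ is generalized dicyclic or abelian of exponent greater than two.*

## 4 Which Existing Models Suffice on Symmetric Graphs?

On denser graphs no stacking is needed, and the action need not be transitive.

**Definition 4.1** (*profile*). For a common neighbor $w$ of $u$ and $v$, let
$$\sigma(w)=\sum_{z\in N(w)\setminus\{u,v\}}|N(z)\cap\{u,v\}|.$$
The **profile** of $\{u,v\}$ is the multiset of the values $\sigma(w)$ over all common neighbors $w$.

SEAL with radius one, one layer, and injective aggregation and pooling determines the profile. Indeed, its double-radius labels [3] tell apart the endpoints, the common neighbors, and the nodes adjacent to exactly one endpoint. It does not matter whether the target edge is removed.

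**Theorem 4.2.** *Fix $\varepsilon>0$. Let any group act freely on $n$ nodes, and suppose that $p\le\Pr[x_a=1]\le 1-p$ for every type $a$, where $p\ge n^{-1/2+\varepsilon}$. With probability $1-O_\varepsilon(1/n)$, links of different types have different profiles. In particular, one-layer SEAL is complete.*

The probabilities may vary with the type. One may therefore start from any invariant graph and flip each type with probability $p$. The case $|\Gamma|=2$ covers two copies of a random graph joined by symmetric random edges, a symmetric version of the LR-EXP construction of [1]. Triangle counts have been used before to recover edge types in specially constructed Cayley graphs [17].

**Proposition 4.3.** *Under the assumptions of Theorem 3.2, whp NCN confuses all but an $o(1)$ fraction of the links with some non-automorphic link, whatever equivariant node encoder it uses. Pure GNNs give all links the same representation.*

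Both proofs are in Appendix A.

## 5 Conclusion

Symmetry defeats node-based link models, as observed in [1]. On typical Cayley graphs, however, it does not force an ascent through the WL hierarchy. Three labeled passes are complete for every group, down to polylogarithmic degree.

**Limitations and Future Work.** The results are asymptotic, their constants are large, and they concern expressiveness rather than training. We do not know whether $\log^{20}n$ can be replaced by $C\log n$, or whether a single pass of SEAL suffices in the sparse case. For actions with several node orbits, we treat only the range of Theorem 4.2.

## References

[1] V. Lachi, F. Ferrini, A. Longa, B. Lepri, A. Passerini, M. Jaeger. Bridging theory and practice in link representation with graph neural networks. arXiv:2506.24018.

[2] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. ICLR 2020.

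[3] M. Zhang, Y. Chen. Link prediction based on graph neural networks. NeurIPS 2018.

[4] M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick. NeurIPS 2021.

[5] X. Wang, H. Yang, M. Zhang. Neural common neighbor with completion for link prediction. ICLR 2024.

[6] Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman–Ford networks. NeurIPS 2021.

[7] C. Shao, D. Loveland, T. Käfer, D. Koutra. Edge-level automorphism in GNNs. arXiv:2609.34729.

[8] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. SIAM J. Comput. 9, 1980.

[9] M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. STOC 2025.

[10] M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567.

[11] O. Verbitsky, M. Zhukovskii. Canonization of a random circulant graph by counting walks. arXiv:2310.05788.

[12] F. Fuhlbrück, J. Köbler, I. Ponomarenko, O. Verbitsky. The Weisfeiler–Leman algorithm and recognition of graph properties. arXiv:2005.08887.

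[13] B. Xia, S. Zheng. Asymptotic enumeration of graphical regular representations. arXiv:2212.01875.

[14] N. Su, B. Xia. Almost all vertex-transitive graphs and digraphs are Cayley. arXiv:2611.23641.

[15] M. Grohe, D. Neuen, P. Schweitzer. A faster isomorphism test for graphs of small degree. FOCS 2018.

[16] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. LICS 2019.

[17] P.-H. Leemann, M. de la Salle. Cayley graphs with few automorphisms. arXiv:1812.02199.

[18] C. Gotsman, N. Linial. Spectral properties of threshold functions. Combinatorica 14, 1994.

[19] OpenAI. Preprint on the average sensitivity of polynomial threshold functions, 2026 (cited from memory).

[20] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS 45, 1992.

[21] P. Erdős, A. Rényi. Probabilistic methods in group theory. J. Analyse Math. 14, 1965.

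[22] N. Alon, Y. Roichman. Random Cayley graphs and expanders. Random Structures Algorithms 5, 1994.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[24] L. Babai, E. Luks. Canonical labeling of graphs. STOC 1983.

## A Proofs

Throughout, $n$ is sufficiently large. Sections A.2–A.4 prove Theorem 3.2 for $\Delta\le n^{3/5}$. Section A.5 proves Theorem 4.2, which gives the remaining range.

### A.1 Zeros of polynomials on the cube

For a polynomial of degree at most $d$, the *coefficient of a $d$-set* $I$ is the coefficient of $\prod_{i\in I}y_i$. It equals the $d$-fold difference in these variables, and fixing other variables does not change it.

The first lemma is the asymptotic form of the Gotsman–Linial conjecture [18]. Neither the bound nor the operator argument is ours; to our recollection they are due to [19]. We give a full proof, so nothing depends on that reference.

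**Lemma A.1.** *Let $f$ be a real polynomial of degree at most $d$ with no zero on $\{\pm1\}^M$. Flipping a uniformly random coordinate of a uniformly random point changes the sign of $f$ with probability at most $6d/\sqrt M$.*

*Proof.* We may assume $d\le\sqrt M$. Put $N=2^M$ and $V_j=\{\sqrt{|f|}\,P:\deg P\le j\}$. Let $\Pi_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, which has rank $\binom Mj$. Let $T=\sum_j(j-M/2)\Pi_j$, so that $\|T\|_F^2=NM/4$.

Multiplication by $y_i$ is a symmetric operator $Z_i$ of norm one that maps $V_j$ into $V_{j+1}$. It is therefore block tridiagonal. With the unitary $U=\sum_j\mathrm i^j\Pi_j$, we get $UZ_iU^*-U^*Z_iU=2\mathrm i[T,Z_i]$, so $\|[T,Z_i]\|\le1$. Taking the norm of row $y$ gives
$$\sum_{z:\,z_i\ne y_i}T_{yz}^2\le\tfrac14\qquad\text{for all }y,i.\tag{1}$$

Let $H$ be multiplication by $h(y)=\mathrm{sign}(f(y))\prod_i y_i$. Parity is orthogonal to all polynomials of degree below $M$, so $\Pi_rH\Pi_s=0$ when $r+s<M-d$. Choose $(r,s)$ with probability $\|\Pi_rH\Pi_s\|_F^2/N$. Since $H$ is orthogonal, both marginals are binomial. Thus $\alpha=r-M/2$ and $\beta=M/2-s$ have the same law, and $\alpha+d\ge\beta$.

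The function $\varphi(t)=t|t|$ satisfies $(t-t')^2\le2(\varphi(t)-\varphi(t'))$ for $t\ge t'$. Hence
$$\mathbb E(\alpha-\beta)^2+d^2=\mathbb E(\alpha+d-\beta)^2\le2\,\mathbb E[\varphi(\alpha+d)-\varphi(\alpha)]\le 2d\sqrt M+2d^2 .$$
It follows that
$$E:=\sum_{h(y)=h(z)}T_{yz}^2=\tfrac14\|TH+HT\|_F^2=\tfrac N4\,\mathbb E(\alpha-\beta)^2\le\tfrac34Nd\sqrt M.$$

Let $w_j$ be the sum of $T_{yz}^2$ over ordered pairs at Hamming distance $j$. By (1), $\sum_j jw_j\le NM/4=\sum_jw_j$. So $\sum_{j\ge2}w_j\le w_0$, and $w_1\ge NM/4-2w_0$.

Suppose that $f$ changes sign on $B$ ordered adjacent pairs, which contribute $E_1$ to $w_1$. These pairs have $h(y)=h(z)$, so $w_0+E_1\le E$. By (1), $w_1\le E_1+(NM-B)/4$. Thus $B\le4E_1+8w_0\le 8E\le6Nd\sqrt M$. Divide by $NM$. ∎

The next lemma turns this into anticoncentration with polynomial dependence on the degree, which is what allows polylogarithmically many generators.

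**Lemma A.2.** *Let $F$ have degree at most $d$ on $\{0,1\}^M$, and let $i_1,\dots,i_t$ be independent uniform indices. Let $\gamma$ be the probability that $\{i_1,\dots,i_t\}$ contains no $d$-set with nonzero coefficient. Then, for uniform $y$,*
$$\Pr[F(y)=0]\le\gamma+6td/\sqrt M.$$

*Proof.* Let $F_j(y)$ be the sum of $F(y')^2$ over all $y'$ that agree with $y$ outside $\{i_1,\dots,i_j\}$. For fixed indices, $F_j$ has degree at most $2d$. Its zero set is the set where $F_j-\eta<0$, for a sufficiently small $\eta>0$.

If $F_j(y)=0\ne F_{j+1}(y)$, then flipping coordinate $i_{j+1}$ leaves this zero set. Leaving and entering are equally likely, so by Lemma A.1 this has probability at most $6d/\sqrt M$. Hence $\Pr[F=0]\le\Pr[F_t=0]+6td/\sqrt M$.

If $F_t(y)=0$, then $F$ vanishes on a subcube with directions $i_1,\dots,i_t$. Every $d$-set of these indices then has coefficient zero. ∎

For bounded degree we need smaller probabilities. We use the Cauchy–Schwarz method of Babai, Nisan and Szegedy [20].

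**Lemma A.3.** *Let $F_1,\dots,F_J$ be integer polynomials in independent fair bits, of degrees at most $d_1<\dots<d_J$, and let $q_1,\dots,q_J$ be primes. Suppose that for each $j$ there are $m_j$ disjoint $d_j$-sets, called blocks, whose coefficients in $F_j$ are nonzero modulo $q_j$. Suppose also that every other $d_j$-subset of their union has coefficient zero in $F_j$. Then*
$$\Pr[F_1=\dots=F_J=0]\le\prod_jq_j^{-1}+\max_j\exp\!\big(-8m_j4^{-d_j}q_j^{-2}\big).$$

*Proof.* The probability that $q_j\mid F_j$ for all $j$ is the average of
$$b(t)=\mathbb E\exp\Big(2\pi\mathrm i\sum_jt_jF_j/q_j\Big)\qquad\text{over }t\in\prod_j\mathbb Z_{q_j}.$$
For $t\ne0$, take the largest $j$ with $t_j\ne0$, and drop that subscript. Fix all bits outside the blocks of $F_j$, and arrange the blocks as the rows of an $m\times d$ array $(y_{rs})$.

The phase is $\sum_r\theta_r\prod_sy_{rs}$ plus monomials that each miss some column. Each $\theta_r$ is at distance at least $1/q$ from the integers. Apply Cauchy–Schwarz once per column, which cancels the other monomials. With an independent copy $y'$, the conditional expectation $b$ satisfies
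$$|b|^{2^d}\le\prod_r\mathbb E\exp\Big(2\pi\mathrm i\,\theta_r\prod_s(y_{rs}-y'_{rs})\Big)=\prod_r\big(1-2^{-d}(1-\cos2\pi\theta_r)\big)\le e^{-8m2^{-d}q^{-2}}.$$
Take the $2^d$-th root and average. ∎

### A.2 The first pass

We begin with a second-moment argument in the style of Erdős and Rényi [21].

**Lemma A.4.** *Fix $g\in\Gamma$, and fill a $d\times\tau$ array with independent uniform elements of $\Gamma$. Among the choices of one entry per row whose product in row order is $g$, select one uniformly, or report failure if there is none. The output is within total variation distance $\sqrt{n/\tau^d}$ of a uniform solution of $r_1\cdots r_d=g$.*

*Proof.* Two different choices use different entries in some row, so their products are independent and uniform. The number $N$ of successful choices therefore has mean $\mu=\tau^d/n$ and variance at most $\mu$.

For a set $E$ of solutions, let $N_E$ count the choices whose entries form a member of $E$. The uniform measure of $E$ is $\mathbb E N_E/\mu$. The output lies in $E$ with probability $\mathbb E[N_E/N;\,N>0]$. These differ by at most $\mathbb E|N/\mu-1|\le\mu^{-1/2}$. ∎

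Put $\varepsilon_0=10^{-7}$. Let $Z$ be the number of ordered pairs of distinct generators with the same color under $c_1$.

**Lemma A.5.** *The following hold:*

1. *If $\log^{20}n\le\Delta\le n^{\varepsilon_0}$, then $\mathbb EZ=o(\Delta^{7/4})$.*
2. *If $n^{\varepsilon_0}\le\Delta\le n^{3/5}$, then $\mathbb EZ=o(\Delta)$.*

*Proof.* Fix a type $a$ and $g\in a$. For each type $b\ne a$, fix $g_b\in b$, and put
$$F_{b,d}=(A^d)_{1,g}-(A^d)_{1,g_b},$$
evaluated after overwriting $x_a=x_b=1$. Let $\theta_b$ be the probability that $F_{b,d}=0$ for all $d\le L$. Then
$$\mathbb EZ\le p^2n\max_a\sum_b\theta_b.\tag{2}$$

*Exposing fair bits.* Mark each element of $\Gamma$ independently with probability $p$. A type contains a marked element with some probability $p'\le2p$. In that case give it a fair bit, and otherwise give it a bit with mean $(p-p'/2)/(1-p')$. This produces the correct law of $x$.

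Put $M=\lfloor\min(\Delta,n^{\varepsilon_0})/2\rfloor$. Except with probability $e^{-\Delta/8}\le1/n$, there are at least $M$ marked elements. Choose a uniformly random sequence $r=(r_1,\dots,r_M)$ of distinct marked elements. Its law is within $O(M^2/n)$ of that of independent uniform elements. Except with probability $O(M^2/n)$, the sets $\{r_i^{\pm1}\}$ are distinct types other than $a$.

Discard the at most $M$ types $b$ among these sets. Given $r$ and all other bits, the bits $y_i$ of the types $\{r_i^{\pm1}\}$ are independent and fair, and $F_{b,d}$ is a polynomial of degree at most $d$ in $y$.

The coefficient of a $d$-set $I$ in $(A^d)_{1,g}$ counts the ways to write $g$ as a product, in any order, of one element from each $\{r_i^{\pm1}\}$ with $i\in I$. Call these products the *signed products* of $I$. There are at most $d!\,2^d$ of them. The coefficients depend only on $r$, and so do the bounds from Lemmas A.2 and A.3. We may therefore average those bounds over independent uniform $r_i$, at an additive cost of $O(M^2)$ in $\sum_b\theta_b$.

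*Part 1.* Take
$$d=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad\tau=\lceil\log^3n\rceil,\qquad t=d\tau.$$
Then $d!\,2^d\le\sqrt n$, $\tau^d\ge n^{7/5}$, and $td=o(\log^5n)=o(\Delta^{1/4})$.

Apply Lemma A.2 to $F_{b,d}$. The $t$ random indices are distinct except with probability $t^2/M$. Their entries then form an array as in Lemma A.4. Except with probability $n^{-1/5}$, this gives a $d$-set $I$, chosen independently of $b$, that has $g$ as a signed product. For all but $\sqrt n$ types $b$, the element $g_b$ is not a signed product of $I$. For these $b$, the set $I$ has nonzero coefficient in $F_{b,d}$. Hence
$$\sum_b\theta_b\le n\Big(\frac{6td}{\sqrt M}+\frac{t^2}M+n^{-1/5}\Big)+\sqrt n+O(M^2)=o(n\Delta^{-1/4}).$$
Now use (2).

*Part 2.* Put $d_0=10^9$, and choose a constant $d_1$ with $\sum_{d=d_0}^{d_1}1/(40d)\ge1$. For each $d$ in this range, let $m_d=\lceil n^{1/(10d)}\rceil$, and choose a prime $q_d\in[n^{1/(40d)},2n^{1/(40d)}]$. Put $\tau=\lceil n^{5/d_0}\rceil$.

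Since $m_dd\tau\le M$, we can apply Lemma A.4 to $m_d$ disjoint $d\times\tau$ arrays of entries of $r$. Up to total variation error $1/n$, this gives $m_d$ disjoint blocks whose entries are independent uniform solutions of $r_1\cdots r_d=g$.

Any $d-1$ entries of a uniform solution are independent and uniform. So if a $d$-subset of the union is not a block, each of its signed products is uniform. The $d$-subsets of the union have at most $(2dm_d)^d=O(n^{1/10})$ signed products in total. Thus, with probability $1-O(n^{-9/10})$, only blocks have $g$ as a signed product. Moreover, for all but $O(n^{1/10})$ types $b$, no $d$-subset has $g_b$ as a signed product.

For these $b$, blocks have coefficients between $1$ and $d!\,2^d<q_d$ in $F_{b,d}$, and the other $d$-subsets have coefficient zero. There are only constantly many $d$, so Lemma A.3 applies to $F_{b,d_0},\dots,F_{b,d_1}$ and gives the bound $2/n$. Hence $\sum_b\theta_b=O(n^{1/10})$. By (2), $\mathbb EZ=O(\Delta^2n^{-9/10})=o(\Delta)$. ∎

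### A.3 The second pass

We use the matrix Bernstein inequality [23] in the following form. If the $M_a$ are symmetric $D\times D$ matrices of norm at most one, then
$$\Pr\Big[\Big\|\sum_{a\in\Omega}(x_a-p)M_a\Big\|\ge t\Big]\le2D\exp\Big(-\frac{t^2}{2\Delta+2t/3}\Big).\tag{3}$$
For $D\le n^2$ and $t=3\sqrt{\Delta\log n}$, this tends to zero. In particular we obtain the Alon–Roichman-type estimate [22] that whp
$$\|A-p\mathbf 1\mathbf 1^\top\|\le\lambda:=7\sqrt{\Delta\log n}.\tag{4}$$
The degree is then $(1+o(1))\Delta$, and $|S|\le1.1\Delta$.

Call a generator *isolated* if no other generator shares its color under $c_2$.

**Lemma A.6.** *If $\log^{20}n\le\Delta\le n^{3/5}$, then whp all but at most $\Delta/100$ generators are isolated.*

*Proof.* For $\Delta\ge n^{\varepsilon_0}$, this follows from Lemma A.5(2) and Markov's inequality. So assume $\Delta\le n^{\varepsilon_0}$, and put $\kappa=2\Delta^{3/4}$ and $K=\kappa^{5/4}$.

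*Frames have small cells.* For $B\subseteq\Omega$, let $\bar B\subseteq\Gamma$ be the union of its types. A **frame** is a set $B$ of at most $2\Delta$ types, partitioned into classes of at most $\Delta^{3/4}$ types, such that every $Y\subseteq\Gamma$ satisfies
$$|Y\bar B|>n/2\quad\text{or}\quad|Y\bar B|\ge K|Y|.\tag{5}$$
This definition does not refer to the random graph. Two elements of $\Gamma$ lie in the same **cell** of the frame if they belong to the same product sets $\bar T_1\cdots\bar T_l$, where $l\le L$ and the $T_i$ are classes.

Let $Y$ be a cell. By (5), there are $l\le\log_Kn+1$ and $l'\le\log_K(n/|Y|)+1$ such that both $\bar B^l$ and $Y\bar B^{l'}$ have more than $n/2$ elements. These two sets meet, and $\bar B$ is closed under inverses. So some element of $Y$ lies in a product of $l+l'\le L$ classes. Then all of $Y$ lies in that product, and
$$|Y|\le\kappa^{l+l'}\le\kappa^2\,(n^2/|Y|)^{4/5}.$$
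Therefore $|Y|\le\kappa^{10/9}n^{8/9}\le n^{9/10}$.

*Many ties are unlikely.* Put $q=\lceil\Delta/15000\rceil$. A **witness** is a frame $B$ together with distinct types $a_1,b_1,\dots,a_q,b_q\notin B$, such that each $b_i$ meets the cell of a fixed representative of $a_i$. The expected number of witnesses all of whose types lie in $S$ is at most
$$\sum_{B\subseteq\Omega}p^{|B|}\cdot(2\Delta)^{2\Delta}\cdot\big(p^2\,n\cdot n^{9/10}\big)^q\le e^\Delta(2\Delta)^{2\Delta}\big(\Delta^2n^{-1/10}\big)^q .$$
Since $n\ge\Delta^{10^7}$, the last factor is at most $\Delta^{-60\Delta}$. So whp $S$ contains no witness.

*Failure gives a witness.* Call a $c_1$-class of generators small if it has at most $\Delta^{3/4}$ members. By Lemma A.5(1), whp only $o(\Delta)$ generators lie outside small classes. Assume this and (4), and suppose that more than $\Delta/100$ generators are not isolated. At least $\Delta/200$ of them lie in small classes.

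Pack the small classes greedily into at most $25$ bundles of at most $\Delta/20$ generators each. One bundle contains at least $\Delta/5000$ non-isolated generators. As $c_2$ refines $c_1$, this bundle contains $q$ disjoint pairs $a_i,b_i$ with $c_2(a_i)=c_2(b_i)$.

Let $B$ consist of the small classes outside this bundle. Then $|\bar B|\ge0.8\Delta$. If $Y'=Y\bar B$ has at most $n/2$ elements, (4) gives
$$0.8\Delta|Y|\le\mathbf 1_Y^\top A\mathbf 1_{Y'}\le0.5\Delta|Y|+\lambda\sqrt{|Y||Y'|}.$$
So $|Y'|\ge(0.3\Delta/\lambda)^2|Y|\ge K|Y|$, because $\Delta/\log n\ge\Delta^{19/20}$ and $K=O(\Delta^{15/16})$. Thus $B$ is a frame.

Finally, for each $g\in a_i$ there is $g'\in b_i$ with $W_{c_1}(1,g)=W_{c_1}(1,g')$. The classes of $B$ are entire $c_1$-classes of generators, so $g$ and $g'$ lie in the same cell. We have found a witness in $S$. ∎

### A.4 The third pass

Equip the real $n\times n$ matrices with the Frobenius inner product. Define
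$$\Psi_a(X)=[A_a,[A_a,X]]=A_a^2X-2A_aXA_a+XA_a^2 .$$
This operator is positive semidefinite, with norm at most $16$. The common kernel of all $\Psi_a$ is the algebra $\mathcal C$ of matrices that commute with every $A_a$.

**Lemma A.7.** *For every group of order $n$, all eigenvalues of $\sum_{a\in\Omega}\Psi_a$ on $\mathcal C^\perp$ are at least $n/3$.*

*Proof.* Let $R_s$ be the permutation matrix of right multiplication by $s$, and put $B_s=R_s+R_s^{-1}$. Let $\Psi(X)=\mathbb E_s[B_s,[B_s,X]]$ for uniform $s\in\Gamma$. In $n\Psi$, each $\Psi_a$ appears with weight $2$ or $4$. So it suffices to show that the nonzero eigenvalues of $\Psi$ are at least $4/3$.

Complexify, and decompose $R$ into irreducible unitary representations. Consider the block of maps from $\pi$ to $\pi'$, with dimensions $d,d'$ and Frobenius–Schur indicators $\nu,\nu'\in\{0,\pm1\}$. Since $\mathbb E\,\pi(s^2)=(\nu/d)I$, on this block
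$$\Psi=\big(4+2\nu/d+2\nu'/d'\big)I-4P-4T,$$
where $P(X)=\mathbb E\,\pi'(s)X\pi(s)^{-1}$ and $T(X)=\mathbb E\,\pi'(s)X\pi(s)$.

The operator $P$ projects orthogonally onto the intertwiners, on which $\Psi$ vanishes. An eigenvector with nonzero eigenvalue therefore has $P(X)=0$. Schur orthogonality leaves two cases.

- If $\pi'\not\cong\bar\pi$, then $T=0$. The eigenvalue is at least $2$, because indicator $-1$ forces dimension at least two.
- If $\pi'\cong\bar\pi$, then $T(X)=X^\top/d$ in conjugate bases. The eigenvalue is $4(d+\nu\pm1)/d$. Being positive, it is at least $4\max(1,d-2)/d\ge4/3$. ∎

**Proof of Theorem 3.2 for $\Delta\le n^{3/5}$.** Let $U$ be the set of isolated generators, and let $\Psi_U=\sum_{a\in U}\Psi_a$. Apply (3) to the operators $\Psi_a/16$, and use Lemmas A.6 and A.7. Then whp all eigenvalues of $\Psi_U$ on $\mathcal C^\perp$ are at least
$$\Delta/3-o(\Delta)-16\Delta/100\ge\Delta/6,$$
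and at most $16|S|\le18\Delta$. The rest of the argument is deterministic.

Let $e$ be the unit vector at the identity of $\Gamma$, and put
$$X_0=ee^\top,\qquad X_j=\Big(I-\frac{\Psi_U}{18\Delta}\Big)^jX_0.$$
Let $X_\infty$ be the orthogonal projection of $X_0$ onto $\mathcal C$. Then $\|X_j-X_\infty\|_F\le\exp(-j/108)$. Every column of $X_j$ is a linear combination of vectors $A_{a_1}\cdots A_{a_l}e$ with $l\le2j$ and all $a_i\in U$. Take $j=\lceil200\log n\rceil$, so that $2j\le L$.

Suppose that $c_3(a)=c_3(b)$ for types $a\ne b$. Put $D=A_a/|a|-A_b/|b|$ and $v=De$, where $|a|,|b|\in\{1,2\}$. Then $\|D\|\le2$ and $1\le\|v\|^2\le2$.

Isolated generators are recognized by their $c_2$-colors. So each vector $A_{a_1}\cdots A_{a_l}e$ above has the same average over $a$ as over $b$. Hence $v^\top X_j=0$, and
$$v^\top X_\infty v\le2\exp(-j/108)<\frac1{4n}.\tag{6}$$

We now prove the opposite inequality. The algebra $\mathcal C$ is closed under transposition, so $X_\infty$ is symmetric. Also $\mathrm{tr}(X_\infty Y)=e^\top Ye$ for all $Y\in\mathcal C$. Taking $Y$ to be the projection onto the negative eigenspaces of $X_\infty$ shows that $X_\infty\succeq0$.

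For $\eta>0$, take $Y=(X_\infty+\eta I)^{-1}\in\mathcal C$. Then $e^\top Ye\le n$. Since $Y^{1/2}$ commutes with $D$, we get $v^\top Yv\le4n$. By Cauchy–Schwarz,
$$1\le\|v\|^4\le(v^\top Yv)(v^\top Y^{-1}v)\le4n\,\big(v^\top X_\infty v+2\eta\big).$$
Letting $\eta\to0$ contradicts (6). ∎

### A.5 The dense case

Let $\Gamma$ act freely on $V$. The number of common neighbors of a link of type $c=[uv]$ is the polynomial
$$C_c=\sum_{w\ne u,v}x_{[uw]}x_{[wv]}.$$
For a pair $P=\{a,a'\}$ of distinct types, let $\mu_c(P)$ be the coefficient of $x_ax_{a'}$ in $C_c$. Each variable occurs in at most four terms of $C_c$, so $0\le\mu_c\le4$.

**Lemma A.8.** *For types $b\ne c$, there are at least $n/1000$ disjoint pairs $P$ with $\mu_b(P)\ne\mu_c(P)$.*

*Proof.* Let $n_b,n_c$ be the numbers of links of the two types. Put $F_0=A_b/n_b-A_c/n_c$ and $F=F_0-\mathrm{diag}(F_0\mathbf 1)$. On the space $\mathcal J$ of real symmetric $\Gamma$-invariant matrices, consider the symmetric form $\mathrm{tr}(FXY)$. Its rank is that of the map $X\mapsto FX+XF$.

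*The rank is at least $n/40$.* Let $E_+,E_-,E_0$ be the positive, negative and null spaces of $F$, and let $E=E_+\oplus E_-$. These are real representations of $\Gamma$. Write $\langle W,W'\rangle=\dim\mathrm{Hom}_\Gamma(W,W')$, which is the inner product of their characters.

In an eigenbasis of $F$, the map multiplies each entry by a sum of two eigenvalues. It is thus injective on those $X\in\mathcal J$ whose $(E_+,E_-)$ and $(E_0,E_0)$ blocks vanish.

The self-adjoint $\Gamma$-endomorphisms of a representation $W$ form a space of dimension at least $\langle W,W\rangle/4$. To see this, split $W$ orthogonally into irreducibles. The blocks above the diagonal can be chosen freely. Each diagonal block can be any real scalar, out of at most four dimensions. So the rank is at least
$$\tfrac14\langle E_+,E_+\rangle+\tfrac14\langle E_-,E_-\rangle+\langle E,E_0\rangle\ge\tfrac18\langle E,\mathbb R^V\rangle=\frac{n\dim E}{8|\Gamma|}.$$
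The last step uses that $\mathbb R^V$ is a sum of regular representations. The matrix $F$ has at least $|\Gamma|$ nonzero rows and at most five nonzero entries per column. Hence $\dim E\ge|\Gamma|/5$.

*From rank to disjoint pairs.* The $A_a$ and the diagonal indicators of the node orbits form a basis of $\mathcal J$, with sum $\mathbf 1\mathbf 1^\top$. Since $F\mathbf 1=0$, the matrix of the form in this basis has zero row sums. So at least $n/40$ of its rows have a nonzero entry off the diagonal.

The entry at distinct types $a,a'$ is $(\mu_b-\mu_c)(\{a,a'\})$. An off-diagonal entry involving a node orbit can be nonzero only between one of $b,c$ and one of the at most four node orbits containing their endpoints. Thus at least $n/40-6$ types lie in a pair where $\mu_b\ne\mu_c$. Each type lies in at most eight such pairs. A maximal family of disjoint pairs therefore has size at least $(n/40-6)/16\ge n/1000$. ∎

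**Proof of Theorem 4.2.** Implied constants may depend on $\varepsilon$. Declare each type *active* independently with probability $2p$. Give active types fair bits, and give the others bits whose means restore the prescribed law.

By Lemma A.8, Chernoff's bound and a union bound, with probability $1-O(1/n)$ all types $b\ne c$ have at least $n^{2\varepsilon}/500$ disjoint pairs of active types on which $\mu_b\ne\mu_c$. Condition on such an active set and on the inactive bits.

Fix types $e=[uv]$ and $e'\ne e$. The $j$-th power sum of the profile of $e$ is
$$\sum_{w\ne u,v}x_{[uw]}x_{[wv]}\big(C_{[uw]}+C_{[wv]}-2x_e\big)^j.$$
For $1\le j\le J=\lceil40/\varepsilon\rceil$, let $F_j$ be this polynomial minus the one for $e'$. It has degree at most $d=2j+2$. The coefficient of a $d$-set $I$ is
$$\sum(\mu_e-\mu_{e'})(\{b,c\})\prod_{i=1}^j(\mu_b+\mu_c)(R_i),\tag{7}$$
summed over ordered partitions of $I$ into pairs $\{b,c\},R_1,\dots,R_j$.

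Call a pair of types a *wedge* if $\mu_e\ne\mu_{e'}$ on it. Call three distinct types a *triangle* if they are the types of the links among some three nodes. A type lies in at most eight wedges, and two types lie in at most four triangles. In a nonzero term of (7), $\{b,c\}$ is a wedge and each $R_i$ forms a triangle with $b$ or with $c$.

*Building blocks.* Choose an active wedge $P_0=\{b,c\}$. Then choose active pairs $P_1,\dots,P_j$ on which $\mu_b\ne\mu_c$, and hence $\mu_b+\mu_c>0$. At each step, avoid the types of the earlier pairs and all types that complete a wedge or a triangle with them. This excludes only $O(1)$ types.

In $I=P_0\cup\dots\cup P_j$, every wedge is one of the $P_i$, and every triangle contains the last $P_i$ that it meets. So in a nonzero term of (7), the wedge is some $P_k$ and every $R_i$ is some $P_l$ with $l>k$. This forces $k=0$. The coefficient of $I$ is therefore
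$$j!\,(\mu_e-\mu_{e'})(P_0)\prod_{i=1}^j(\mu_b+\mu_c)(P_i),$$
a nonzero integer of size $O(1)$. Repeating the construction gives $N=\Omega(n^{2\varepsilon})$ disjoint blocks of this kind.

*Removing interactions.* Sample $m=\lceil n^{\varepsilon/2}\rceil$ of these blocks independently and uniformly. Given all samples but one, only $O(m^2)$ types lie in them or complete a wedge or triangle with their types. The remaining sample contains such a type with probability $O(m^2/N)$.

Since $m^3/N\to0$, there is a choice of $m$ distinct blocks such that every wedge or triangle in their union lies within one block. By (7), every $d$-subset of the union that is not a block has coefficient zero.

Apply Lemma A.3 with primes $q_j\in[n^{\varepsilon/8},2n^{\varepsilon/8}]$. The profiles of $e$ and $e'$ agree with probability at most $n^{-5}+\exp(-\Omega(n^{\varepsilon/4}))$. There are fewer than $n^4$ pairs of types, so a union bound finishes the proof. ∎

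**Proof of Theorem 3.2 for $\Delta\ge n^{3/5}$.** The color $c_1$ of an edge determines its number of common neighbors. So $c_2$ determines the profile of every link. Apply Theorem 4.2 with $\varepsilon=1/10$, and recall that $c_3$ refines $c_2$. ∎

### A.6 The remaining statements

**Proof of Corollary 3.3.**

**1.** Let $N_\omega(u,v)$ count the walks from $u$ to $v$ with color sequence $\omega$. Then $N_{\omega\omega'}(u,v)=\sum_wN_\omega(u,w)N_{\omega'}(w,v)$. Each round of 2-WL thus doubles the length of the sequences whose counts it determines, and $3\lceil\log_2L\rceil$ rounds determine $c_3$.

For the lower bound, we claim that after $r$ rounds all pairs at distance greater than $2^r$ have one color. For such a pair, every node is at distance greater than $2^{r-1}$ from at least one endpoint. The claim follows by induction and vertex-transitivity. A ball of radius $2^r$ has at most $(2\Delta)^{2^r}$ nodes whp. Distinct types are non-automorphic by Theorem 3.2, so separating them requires $(2\Delta)^{2^r}\ge n-2$.

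**2.** Run 2-WL to stability, with canonical color names. For each node $u$, color every $v$ by the color of $(u,v)$. Give up if any of these colorings has a class of size greater than two. This test is invariant under isomorphism, and by Theorem 3.2 the graph passes it whp. Graphs with bounded color classes have polynomial-time canonical labelings [24]. Compute one for each $u$, and keep one whose labeled graph is lexicographically least.

**3.** By Theorem 3.2, every automorphism preserves every type. Outside the two stated families, the only permutations of $\Gamma$ that preserve every type are the left translations [17, Theorem 6]. ∎

**Proof of Proposition 4.3.** On a Cayley graph, an equivariant encoder gives all nodes the same embedding. So pure GNNs are constant on links, and NCN is a function of $C_a$.

Let $a=\{g^{\pm1}\}$. Two factors in a term of $C_a$ coincide only when $w^2=g$. Thus $|\mathbb EC_a-p^2n|\le2+s(g)$, where $s(g)$ is the number of square roots of $g$. We have $\sum_gs(g)=n$. Each term of $C_a$ shares a variable with at most eight terms, so $\mathrm{Var}\,C_a\le8n$.

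By the inequalities of Markov and Chebyshev, whp all but $o(n)$ types satisfy $|C_a-p^2n|\le n^{2/3}$. Hence only $o(n)$ types have a value shared by no other type, and they account for $o(n^2)$ links. Distinct types are non-automorphic by Theorem 3.2. ∎
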